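# A tight trade-off between cuts and variable branching for multiple sequence alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the branch-and-cut approach of Althaus, Caprara, Lenhof and Reinert to multiple sequence alignment can be improved by further cuts in the same variables. We measure a cut by its *load*, the largest mass that a violating point of the pairwise relaxation can put on its support. For $k\ge 3$ strings, their three classes of facets have load at most $k$. For fixed $k$, we show that every instance with $n$ characters can be solved with cuts of load $R$, where $2\le R\le n$, and $2^{O((n/R)\log R)}$ nodes, branching on variables. For $R$ up to a constant fraction of $n$, we prove a matching lower bound on long periodic strings and, with high probability, on independent random strings. It applies to every tree that improves the sum of the pairwise optima by a linear amount. Such an improvement is needed for three explicit periodic strings, and for a sufficiently large fixed number of random strings, under scoring schemes that include the one used by those authors. On these instances their algorithm needs $2^{\Omega(n)}$ nodes, and trees of polynomial size exist only with cuts of linear load.

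## 1. Introduction

An *alignment* of strings $s^1,\dots,s^k$ writes them as the rows of a matrix, padded with dashes. Two characters in the same column are *aligned*. A *gap* of $s^i$ with respect to $s^j$ is a maximal substring of $s^i$ with no character aligned to $s^j$. Each aligned pair earns a score and each gap incurs a cost. The *multiple sequence alignment problem* asks for the largest total, which we denote by OPT. Optimizing each pair of strings separately gives the *pairwise upper bound* PUB [6]. We let $n$ be the total number of characters.

For example, take the strings `ab`, `bc`, `ca`, with score 1 for each aligned pair of equal letters and no gap costs. Every two strings share a letter, so PUB $=3$. The three matches would order the columns cyclically, so OPT $=2$. Polyhedral methods exclude such contradictions by linear inequalities.

Building on [17], Althaus, Caprara, Lenhof and Reinert [1] gave an integer linear programming formulation that allows arbitrary gap costs. They found three classes of inequalities that define facets under mild conditions and can be separated in polynomial time. Their branch-and-cut code solved 18 of 27 benchmark instances, 16 of them at the root, but none of the seven with the least similar strings. It is natural to hope that more classes of this kind would close the remaining gaps. For fixed $k$, NP-hardness is no obstacle, since dynamic programming then takes polynomial time.

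In this paper we determine what further cuts can achieve when $k\ge3$ is fixed and branching is on variables. We assign to each inequality a number called its *load*. The three classes of [1] have load at most $k$, although their supports can be large. We allow, at every node, *all* locally valid inequalities of load at most $R$, whether or not they can be separated. For long periodic strings, and with high probability for random strings, we show that proving the bound PUB $-\,\varepsilon n$ requires
$$2^{\Omega((n/R)\log R)}$$
nodes whenever $2\le R\le cn$ (Theorem 1). Here $\varepsilon>0$ is arbitrary, and $c>0$ is a constant that depends on it. In particular, all cuts of load $o(n)$ together improve the pairwise bound by only $o(n)$ on these strings. Conversely, $2^{O((n/R)\log R)}$ nodes suffice to solve any instance (Theorem 2).

We then show that OPT is linearly smaller than PUB in several cases. The first consists of three periodic strings, for the unit scores above and for the protein scores of [1]. The second consists of sufficiently many random strings, for every scoring scheme that satisfies a mild regularity condition. For unit scores and random strings over a large alphabet, the ratio of PUB to OPT is $\Omega(\sqrt k)$.

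The idea of the lower bound is to slide the strings against each other by random offsets, and to align the short blocks that meet optimally for each pair. Every choice of offsets produces many contradictions. However, a cut of small load involves only a sparse graph of block pairs, and a contradiction requires a cycle in this graph. Such cycles are rare enough to be absorbed by a small perturbation.

Exponential lower bounds for branch-and-bound go back to Jeroslow [14] and Chvátal [7]; see [9, 10] for stronger proof systems. Closest to our trade-off is the work of Basu, Conforti, Di Summa and Jiang [4]. They prove a bound of $\Omega(2^{n/(2s)})$ for disjunctions with $s$ nonzero coefficients on Jeroslow's instances with $n$ variables, and show that sparse cuts are useless there. Dey, Molinaro and Wang [11] study the closure under sparse cuts. Arora, Bollobás, Lovász and Tourlakis [2] prove integrality gaps for vertex cover against all inequalities of small support or small defect, and we follow them in treating a whole family of unknown inequalities at once. Bounds on the support do not cover the classes of [1], and we are not aware of an earlier lower bound on the tree size for this formulation. Our count of nodes combines the use of independent gadgets, as in [3], with the unequal treatment of the two branches in [5].

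## 2. Formulation and valid inequalities

In this section we recall the model of [1], define the load, and specify the trees that we consider.

### 2.1. Gapped traces and the pairwise relaxation

The model has an *edge* variable for each pair of characters from different strings. For each ordered pair $i\ne j$ and each substring of $s^i$, it has a *gap arc* variable. An alignment *realizes* an edge if its characters are aligned, and a gap arc if its substring is a gap with respect to $s^j$. The incidence vector $z$ of the realized variables is a *gapped trace*, or *trace* for short. It is determined by its edges. For each character of $s^i$ and each $j\neq i$, exactly one realized variable *covers* the character with respect to $s^j$: either an edge to $s^j$ or a gap arc containing the character.

Let $\mathcal P$ be the convex hull of the traces, and let $\mathcal P^{ij}$ be the same polytope for $s^i$ and $s^j$ alone. An alignment of two strings extends to all strings without further edges, so $\mathcal P^{ij}$ is a projection of $\mathcal P$. The *pairwise relaxation* is
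$$\mathcal Q:=\prod_{i<j}\mathcal P^{ij}\supseteq\mathcal P .$$
For a weight vector $w$, we have OPT $=\max_{\mathcal P}wz$ and PUB $=\max_{\mathcal Q}wz$.

A *front* of a trace is a vector $p$, with $0\le p_i\le|s^i|$, such that no realized edge joins a position at most $p_i$ of some $s^i$ to a position greater than $p_j$ of some $s^j$. A front splits the alignment into an alignment of prefixes and one of suffixes.

A *scoring scheme* consists of a symmetric function $\sigma$ on pairs of letters of a finite alphabet, and a function $g$ with $|g(l)|=O(l)$. An edge with letters $a,a'$ has weight $\sigma(a,a')$, and a gap arc of length $l$ has weight $-g(l)$. We fix $\Lambda>0$ with $|\sigma|\le\Lambda$ and $|g(l)|\le\Lambda l$. A pairwise score is then at most $\Lambda$ per character in absolute value. The *unit scheme* is the one in the introduction. The *protein scheme*, used in [1], has the matrix `blosum62` [13] and $g(l)=8+2l+2\sqrt l$.

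We consider two kinds of instances in which all strings have length $m=n/k$. In a *periodic family*, $s^i$ is a power of $u^i$, for fixed words $u^1,\dots,u^k$ of equal length. In a *random family*, all letters are independent with a fixed distribution. *With high probability* means with probability $1-e^{-\Omega(m)}$.

We use the bounded differences inequality [16]. If a function of $r$ independent variables changes by at most $c$ when one variable changes, then it exceeds its mean by $t$ or more with probability at most $\exp(-2t^2/(rc^2))$. The same holds for deviations below the mean.

### 2.2. The load of an inequality

The *load* of an inequality $\alpha z\le\beta$ is
$$\sup\Big\{\sum_{v:\,\alpha_v\ne0}z_v\;:\;z\in\mathcal Q,\ \alpha z>\beta\Big\},$$
or 0 if no point of $\mathcal Q$ violates it. The coefficients may be arbitrary reals.

**Proposition 1.** *The following bounds on the load hold.*

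1. *An inequality with $R$ nonzero coefficients has load at most $R$, and every inequality has load at most $kn$.*
2. *An inequality that is valid for $\mathcal P$ and involves only one pair of strings has load 0. This includes the maximal clique inequalities of [1].*
3. *The lifted mixed cycle inequalities of [1] have load at most $k$, and the generalized transitivity inequalities have load at most 3.*
4. *An inequality that is valid for $\mathcal P$, has integer coefficients and right-hand side $\beta$, and involves only edge variables has load at most $k^2\beta$.*

*Proof.* All variables lie in $[0,1]$, and a pairwise alignment realizes at most one variable per character. This gives 1. The inequalities in 2 are valid for $\mathcal Q$.

A lifted mixed cycle inequality is supported on at most $k$ sets of pairwise incompatible edges, each between two strings. Each set has mass at most 1 on $\mathcal Q$. A generalized transitivity inequality has the form $z(E_1)+z(E_2)-z(E_3)\le1$, where each of $E_1,E_2$ joins one character to one other string. Thus $z(E_1),z(E_2)\le1$ on $\mathcal Q$, and a violation forces $z(E_3)<1$. This gives 3.

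For 4, write $\alpha=\alpha^+-\alpha^-$ for the positive and negative parts. The alignment without edges shows that $\beta\ge0$. Any subset of the edges of a pairwise alignment is the edge set of a trace, so $\alpha^+z\le\binom k2\beta$ on $\mathcal Q$. A violating point has $\alpha^-z<\alpha^+z$. Its mass on the support is therefore at most $\alpha^+z+\alpha^-z\le k^2\beta$. □

### 2.3. Branch-and-cut trees

A *tree* is a finite binary tree in which each inner node selects a variable, and its children fix that variable to 0 and to 1. For a node $\nu$, let $F(\nu)$ be the set of traces that obey the fixings on the path to $\nu$. Let $\mathcal Q_R(\nu)$ be the set of points of $\mathcal Q$ that obey these fixings and satisfy every inequality of load at most $R$ valid for $F(\nu)$.

The tree *proves* the bound $U$ if $wz\le U$ on $\mathcal Q_R(\nu)$ for every leaf $\nu$. We let $\operatorname{size}_R(U)$ be the least number of leaves of such a tree, or $\infty$ if there is none.

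By Proposition 1, for $k\ge3$ the relaxation of [1] at a node contains $\mathcal Q_k(\nu)$. A completed branch-and-cut run with that relaxation therefore has at least $\operatorname{size}_k(\mathrm{OPT})$ leaves, whatever its rules for choosing nodes and variables. The preprocessing of [1] is treated in Remark 1.

## 3. The size of branch-and-cut trees

In this section $k\ge3$ is fixed. We construct fractional points that survive all cuts of small load, and derive the lower bound from them. At the end we prove the matching upper bound.

### 3.1. Shifted alignments

The construction has integer parameters $B\ge3$ and $M\ge W\ge2$, with $W$ even, and a real parameter $0<\delta<1$.

Cut each string into consecutive *blocks* of length $B$, and let $T:=\lfloor(m/B-1)/(M+1)\rfloor$. Form $T$ *zones* of $M$ consecutive blocks, each preceded by one further block, at the same positions in all strings. The characters outside the zones are *separators*; at least $B$ of them follow the last zone. Separators at the same position will always be aligned. Consequently, the alignment of one zone does not affect any variable of another.

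**Shifts and slots.** Number the blocks of each string in a zone from 1 to $M$. A *shift* is a vector $d\in\mathbb Z^k$ with $\min_i d_i=0$ and $\max_i d_i<W$. There are at most $kW^{k-1}$ shifts. The *slots* of $d$ are the vectors $b=d+(h,\dots,h)$ with $h\in\mathbb Z$. Slot $b$ contains block $b_i$ of $s^i$ whenever $1\le b_i\le M$, and it is *full* if it contains $k$ blocks. Each shift has between $M-W$ and $M$ full slots. Each $b\in\{1,\dots,M\}^k$ with $\max_i b_i-\min_i b_i<W$ is a full slot of exactly one shift.

A shift defines an alignment of the zone: list the slots in order, and align the blocks of each slot position by position. If $d_i-d_j=\Delta>0$, the first $\Delta$ blocks of $s^i$ form a gap with respect to $s^j$, and the last $\Delta$ blocks of $s^j$ form a gap with respect to $s^i$. We call these gaps *overhangs*. There are no other gaps.

**Patterns.** A *pattern* is an alignment of two blocks that aligns their first characters and aligns their last characters. A *family* for a full slot gives a pattern to each pair of its blocks. It is *consistent* if it is induced by an alignment of all $k$ blocks. Let $K=K(k,B)$ be the number of consistent families. The *ideal* family gives each pair a pattern of maximum score, with ties broken in a fixed way.

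Substituting families in full slots yields a vertex of $\mathcal Q$, which is a trace if all the families are consistent. Since the ends of the blocks stay aligned, a substitution changes only variables within its own slot.

**Lemma 1.** *Patterns prescribed on the edges of a spanning tree of the $k$ blocks extend to a consistent family. Moreover, an arbitrary pattern on one pair, together with the pattern that has only the two required edges on every other pair, is a consistent family.*

*Proof.* The first statement is the usual merging of alignments along a tree [12]. Add the blocks one at a time. Put each character of the new block in the column of its partner in the neighboring block, and open a new column if it has no partner. For the second statement, put the inner characters of the other $k-2$ blocks in columns of their own. □

**States.** A *state* $S$ declares each zone closed or open. A *closed* zone has a fixed shift and a fixed consistent family in each full slot. An *open* zone has at most $W/2$ *restrictions*. Each restriction either forbids one value of one difference $d_i-d_j$ with $i\ne j$, or *freezes* one block. A shift of an open zone is *allowed* if it has no forbidden difference. A full slot of an allowed shift is *free* if it contains no frozen block.

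**Lemma 2.** *Every open zone has an allowed shift. Two blocks that lie in a common free slot lie in at least $(W/2)^{k-2}$ common free slots.*

*Proof.* Take an interval of $W$ integers in $\{1,\dots,M\}$ that contains the numbers of the two blocks. Choose the other $k-2$ coordinates of the slot in this interval, one at a time. At each step every restriction excludes at most one value, which leaves at least $W/2$ values. Choosing all $k$ coordinates in this way proves the first statement. □

Let $F(S)$ be the set of traces obtained by choosing, in every open zone, an allowed shift and a consistent family in each of its free slots. The other slots of open zones stay aligned position by position.

We also define a random vertex of $\mathcal Q$. Every open zone takes a uniformly random allowed shift. Each free slot of this shift takes the ideal family with probability $1-\delta$, and a uniformly random consistent family with probability $\delta$. Let $z(S)\in\mathcal Q$ be the expectation of this vertex.

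### 3.2. Three technical lemmas

The first lemma shows that $z(S)$ survives the cuts, the second that states survive branching, and the third that ideal families give a high score.

**Lemma 3.** *There is $C_1=C_1(k,B,\delta)$ such that, if $W\ge C_1R$, then for every state $S$ the point $z(S)$ satisfies every inequality of load at most $R$ valid for $F(S)$.*

*Proof.* Suppose that $z(S)$ violates such an inequality $\alpha z\le\beta$. Then its mass on the support of $\alpha$ is at most $R$.

Fix an open zone. The *value* of a pattern or family is the sum of the coefficients $\alpha_v$ of the variables it realizes. For two blocks $X,Y$ in a common free slot, let $\omega_{XY}$ be the difference between the largest and smallest values of a pattern on them. For $\theta\ge0$, let $G_\theta$ be the graph on the blocks of the zone whose edges are those pairs with $\omega_{XY}>\theta$. For a free slot $b$, define:

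- $o_b$, the largest value of a consistent family in $b$;
- $\omega_b$, the largest $\omega_{XY}$ over the pairs in $b$;
- $c_b(\theta)$, the number of cycles of $G_\theta$ whose blocks all lie in $b$.

*Claim 1. The expected value of the family chosen in $b$, given its shift, is at most*
$$o_b+\int_0^\infty c_b(\theta)\,d\theta-\frac{\delta}{K}\,\omega_b .$$

*Proof of Claim 1.* Take a spanning tree of the blocks of $b$ that has maximum weight with respect to $\omega$. By Lemma 1, some consistent family has patterns of largest value on all tree edges. Hence every family has value at most $o_b$ plus the total weight of the non-tree pairs. A non-tree pair is a lightest edge of its fundamental cycle, so if its weight exceeds $\theta$, that cycle lies in $G_\theta$. There are therefore at most $c_b(\theta)$ such pairs. Thus the ideal family has value at most $o_b+\int_0^\infty c_b(\theta)\,d\theta$.

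By the second part of Lemma 1, two consistent families have values that differ by $\omega_b$. The average value of the $K$ consistent families is therefore at most $o_b-\omega_b/K$. Combining the two bounds proves the claim. □

*Claim 2. If $C_1$ is large enough, then for every $\theta\ge0$,*
$$\sum_b c_b(\theta)\le\frac\delta K\,\big|\{b:\omega_b>\theta\}\big|,$$
*where $b$ ranges over the free slots of the zone.*

*Proof of Claim 2.* Let $e$ be the number of edges of $G_\theta$, and let $H:=|\{b:\omega_b>\theta\}|$. By Lemma 2,
$$H\ge e\,(W/2)^{k-2}/k^2. \tag{1}$$
If $\omega_b>\theta$, some consistent family in $b$ realizes a variable in the support of $\alpha$. The shift of $b$ is chosen with probability at least $1/(kW^{k-1})$, and this family is then chosen with probability at least $\delta/K$. Different slots of one shift realize different variables. Hence
$$R\ge\frac{\delta H}{Kk\,W^{k-1}} .$$
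Together with (1), this gives $e\le k^32^kKRW/\delta$. Thus $\rho:=\sqrt{2e}/W$ satisfies $\rho^2\le k^32^{k+1}K/(\delta C_1)$. Choose $C_1$ so large that this implies $k^34^k\rho\le\delta/K$. In particular, $\rho\le1$.

A graph with $e$ edges has at most $(2e)^{r/2}$ cycles of length $r\geq3$. Indeed, their number is at most the sum of the $r$th powers of the adjacency eigenvalues, whose squares sum to $2e$. A given cycle of length $r$ lies in at most $(2W)^{k-r}$ full slots. Therefore, using (1) again,
$$\sum_b c_b(\theta)\le\sum_{r=3}^k(\rho W)^r(2W)^{k-r}\le k2^k\rho^3W^k=k2^{k+1}\rho\,eW^{k-2}\le k^34^k\rho H .$$
This proves the claim. □

Integrating Claim 2 over $\theta$ gives $\sum_b\int_0^\infty c_b(\theta)\,d\theta\le(\delta/K)\sum_b\omega_b$. So the bounds in Claim 1 sum to at most $\sum_b o_b$. All free slots of the zone occur with the same probability, and the variables outside the free slots depend only on the shifts and on $S$.

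Apply this to every open zone. It follows that $\alpha z(S)$ is at most the expected value of $\alpha$ on the random trace that uses the same shifts and, in each free slot $b$, a consistent family of value $o_b$. This trace belongs to $F(S)$. Hence $\alpha z(S)\le\beta$, a contradiction. □

**Lemma 4.** *Let $v$ be a variable that is not constant on $F(S)$. Then there is an open zone with the following properties.*

1. *For either value of $v$, closing the zone suitably gives a state $S'$ such that $F(S')\subseteq F(S)$ and $v$ has that value on $F(S')$.*
2. *If the zone has fewer than $W/2$ restrictions, the same is achieved for the value 0 by adding one restriction.*

*Proof.* The value of $v$ depends on the choices in a single zone, which must be open. For 1, copy the choices in this zone from a trace of $F(S)$ with the desired value.

For 2, note that $v$ is realized by some trace of $F(S)$. If $v$ is an edge between block $b_i$ of $s^i$ and block $b_j$ of $s^j$, forbid $d_i-d_j=b_i-b_j$. If $v$ is an overhang, forbid the one difference that produces it. Otherwise $v$ is a gap arc strictly inside a block, and we freeze that block. The position-by-position family is consistent, so $F(S')\subseteq F(S)$ in each case. □

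**Lemma 5.** *Fix a scoring scheme, a periodic or random family, and $\delta$. There are $B$ and $W_0$ such that the following holds for all large $m$, with high probability in the random case. For every even $W\ge W_0$ such that $M:=\lceil W/\delta\rceil$ gives $T\ge1/\delta$, and for every choice of shifts, the vertex with the ideal family in all full slots has score at least* PUB $-\,C_0\delta m$. *The constant $C_0$ depends only on $k$ and $\Lambda$.*

*Proof.* Fix a pair $i<j$. Let $f(m)$ be the best score of an alignment of $s^i$ and $s^j$ that aligns their first characters and their last characters. In the random case, let $f(m)$ be the expectation of this score. Concatenation shows that $f$ is superadditive, as in [8]. Hence $f(m)/m$ tends to a limit $\gamma$ with $|\gamma|\le2\Lambda$.

Any alignment can be given the required ends by adding one period, or one random letter, on each side. The unconstrained optimum of the pair is therefore at most $(\gamma+\delta)m$ for large $m$. In the random case this holds with high probability, since one letter changes the optimum by at most $2\Lambda$. Choose $B\ge3$, a multiple of the period in the periodic case, such that $f(B)\ge(\gamma-\delta)B$ for every pair.

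Let $h$ be the total number of full slots of the chosen shifts. The definition of $T$ gives
$$0\le m-hB\le TWB+TB+(M+1)B+B\le4\delta m .$$
So the variables outside the full slots contribute at least $-8\Lambda\delta m$ to the score of the pair. In the periodic case, the full slots contribute exactly $hf(B)$.

In the random case, they contribute a sum of $h\le m/B$ independent terms, each with mean $f(B)$ and absolute value at most $2\Lambda B$. This sum is below $hf(B)-\delta m$ with probability at most $\exp(-\delta^2m/(8\Lambda^2B))$. The number of choices of shifts is at most
$$W^{kT}\le\exp\Big(\frac{km}{B}\cdot\frac{\ln W}{W}\Big).$$
If $W_0$ is large enough, a union bound covers all these choices, all pairs, and all of the at most $m$ values of $W$.

In both cases the pair scores at least $\gamma m-O(\delta m)$, with a constant that depends only on $\Lambda$. Summing over the pairs completes the proof. □

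### 3.3. The lower bound

**Theorem 1.** *Fix $k\ge3$, a scoring scheme, a periodic or random family, and $\varepsilon>0$. There is $c>0$ such that, for all large $m$ and with high probability in the random case,*
$$\operatorname{size}_R(\mathrm{PUB}-\varepsilon n)\ge R^{\,cn/R}\qquad\text{for all }2\le R\le cn .$$

*Proof.* Choose $\delta$ small in terms of $k$, $\Lambda$ and $\varepsilon$. Take $B,W_0$ from Lemma 5 and then $C_1$ from Lemma 3. Let $W$ be the least even integer that is at least $\max\{C_1R,2R,W_0\}$, and let $M:=\lceil W/\delta\rceil$. If $c$ is small enough, then $T\ge1/\delta$ and $t:=\lfloor\delta T\rfloor=\Omega(n/R)$.

Call a state *good* if it has at most $2t$ closed zones and at most $tW/2$ frozen blocks. For such a state, the expected number of full slots that do not take the ideal family is at most
$$2tM+tW/2+\delta TM\le4\delta m/B .$$
Each of them loses at most $2k^2\Lambda B$. By Lemma 5 and the choice of $\delta$, every good state satisfies
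$$w\,z(S)\ge\mathrm{PUB}-(C_0+8k^2\Lambda)\,\delta m>\mathrm{PUB}-\varepsilon n. \tag{2}$$

Consider a tree that proves PUB $-\,\varepsilon n$. If $F(S)\subseteq F(\nu)$, then $z(S)\in\mathcal Q_R(\nu)$ by Lemma 3; note that each fixing is a pair of inequalities of load at most 1. If in addition $S$ is good, then (2) shows that $\nu$ is not a leaf.

Take any sequence of $t$ ones and $tW/2$ zeros. We walk down from the root, starting with all zones open and unrestricted, and maintain $F(S)\subseteq F(\nu)$. If the variable at $\nu$ is constant on $F(S)$, we move to the corresponding child. Otherwise we read the next symbol, move to the child with that value, and update $S$ by Lemma 4. A one closes the zone. A zero adds a restriction, unless the zone already has $W/2$ of them, in which case it closes the zone.

At most $t$ zones are closed by ones, and at most $t$ by zeros. So the state is always good, and the whole sequence is read before a leaf is reached. Different sequences lead into disjoint subtrees. The number of leaves is therefore at least
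$$\binom{t+tW/2}{t}\ge(W/2)^t\ge R^{\,t}.$$
Decreasing $c$ if necessary gives the theorem. □

*Remark 1.* The exact variable reduction of [1, Section 3.2] deletes a variable $v$ when a bound $U_v$ is at most the score of a known alignment. This bound is a sum of pairwise optima in which one pair is forced through $v$. In the stronger test for edges, some other pairs are also split at common positions next to $v$.

If OPT $\le$ PUB $-\,\varepsilon n$, the reduction does not affect Theorem 1. Let $v$ be realized by a trace of the initial state. Follow that trace in the zone of $v$, if there is one, and use ideal families elsewhere. The resulting vertex realizes $v$. If $v$ is an edge, all pairs can be split directly after its column, and this changes only gaps within one zone. Hence $U_v\ge\mathrm{PUB}-O(\delta m)>\mathrm{OPT}$ for small $\delta$. No variable realized by a trace used in the proof is deleted.

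### 3.4. A matching upper bound

**Theorem 2.** *For every $k$ there is $C$ such that, for any $k$ strings, any real weights $w$, and any $2\le R\le n$,*
$$\operatorname{size}_R(\mathrm{OPT})\le R^{\,Cn/R}.$$

*Proof.* To *inspect* a character with respect to another string, branch in turn on the variables that could cover it, until the covering variable is known. Skip the variables that are constant on the current set $F(\nu)$. Then $F(\nu)$ is never empty, and each inspection fixes at most one variable to 1.

*Counting leaves.* Suppose that every path makes at most $r$ inspections. Different leaves fix different sets of variables to 1, and each such set is part of a trace. For each ordered pair $(i,j)$, mark the characters of $s^i$ that are endpoints of its edges to $s^j$. With two other kinds of marks, record the first and the last characters of its gap arcs with respect to $s^j$. The marks determine the set, because edges do not cross and gaps are disjoint. So the number of leaves is at most
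$$\sum_{l\le2r}\binom{3kn}{l}. \tag{3}$$
For $r=O(n/R)$, this is $R^{O(n/R)}$. If $R<k^2$, we inspect everything, and the theorem follows. Assume now that $h:=\lfloor R/k^2\rfloor\ge1$.

*Finding fronts.* Suppose that $p$ is a front of all traces in $F(\nu)$, starting with $p=0$. Let $q_i:=\min\{p_i+h,|s^i|\}$. In a given trace, call a character *late* if it can be reached from a character beyond $q$ by realized edges and forward steps within strings. The other characters form the largest front $p'\le q$, and $p'\ge p$.

Along such a path the column never decreases. The path can thus be shortened so that it never returns to a string it has left, and then it has at most $k-1$ edges. Hence $p'$ is found in $k-1$ rounds. In each round, for each ordered pair $(i,j)$, take the first character of $s^i$ that is known to be late and is aligned with $s^j$, if there is one. Declare its partner and all subsequent characters of $s^j$ late. Finding this character takes at most two inspections. So $O(k^3)$ inspections determine $p'$.

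Unless $p'$ is the end of all strings, it can be extended by one column. By maximality, this column passes $q$, so $p'_i=p_i+h$ for some $i$. Repeating the procedure thus reaches the end after at most $n/h+1$ fronts. Finally, inspect the characters on both sides of every front, with respect to all other strings. In total there are $O(n/R)$ inspections, and (3) gives the required size.

*The bound at a leaf.* At a leaf $\nu$, the fronts divide the strings into *segments* with at most $h$ characters of each string. A variable is *inner* to a segment if all its characters lie there. Every other variable is constant on $F(\nu)$: it is either an edge across a front or a gap arc containing an inspected character. Inequalities of load at most 1 fix these variables on $\mathcal Q_R(\nu)$.

For each segment, bound the weight of its inner variables by the maximum of this weight over $F(\nu)$. This inequality has load at most $\binom k2\cdot2h\le R$. Choose a maximizing trace for each segment, and concatenate the corresponding segments into a trace $z$.

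Whether a gap arc is realized depends only on which of its characters and its two neighbors are aligned with the other string. A neighbor outside the segment of an inner arc has been inspected. So $z$ agrees with each chosen trace on the inner variables of its segment. A variable that covers an inspected character on $F(\nu)$ is realized by all the chosen traces, and hence by $z$. So $z$ also takes the constant values of the remaining variables. Adding the inequalities bounds the objective on $\mathcal Q_R(\nu)$ by $wz\le$ OPT. □

## 4. Hard instances

Theorem 1 bounds the cost of proving optimality whenever OPT is linearly smaller than PUB. In this section we establish such a gap for periodic and for random strings.

### 4.1. Three periodic strings

For positive integers $\ell$, $r$ and $N$, let
$$s^1=(\mathtt a^{\ell r}\mathtt b^{\ell r})^N,\qquad s^2=(\mathtt b^r\mathtt c^r)^{\ell N},\qquad s^3=(\mathtt c^r\mathtt a^r)^{\ell N}.$$

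**Proposition 2.** *For the unit scheme and $r=1$, these strings have* PUB $=3\ell N$ *and* OPT $\le2(\ell+1)N$. *For the protein scheme, there are three letters and fixed $\ell,r$ such that* PUB $-$ OPT $=\Omega(N)$.

*Proof.* Divide the columns of an alignment into $2N$ consecutive groups, each containing one maximal run of $s^1$. Suppose that a group has $p_2$ characters of $s^2$ and $p_3$ characters of $s^3$. If the run consists of `a`, every edge between equal letters uses an `a` of $s^3$ or a `c` of $s^2$, and each such character is used at most once. So there are at most $(p_3+r)/2+(p_2+r)/2$ such edges. For a run of `b`, count the `b` of $s^2$ and the `c` of $s^3$ instead. In total, at most $2(\ell+1)rN$ edges join equal letters. Every two strings share one letter, which occurs $\ell rN$ times in each. This proves the first statement.

For the second, use tryptophan, cysteine and proline. Their diagonal entries in `blosum62` are 11, 9 and 7, and their other entries are at most $-2$. Add 4 to $\sigma$ and subtract $2l$ from $g(l)$, which changes OPT and PUB by the same constant. Gap costs remain nonnegative, and an alignment has at most $6\ell rN$ edges. Hence
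$$\mathrm{OPT}\le13\cdot2(\ell+1)rN+2\cdot6\ell rN=(38\ell+26)\,rN .$$
Aligning only the common letter of a pair creates at most $2\ell N$ gaps, each of length at most $\ell r$. Hence
$$\mathrm{PUB}\ge39\ell rN-6\ell N\big(8+2\sqrt{\ell r}\big).$$
Take $\ell=27$ and $r$ sufficiently large. □

For the unit scheme, $\ell=3$ already gives a linear gap. As $\ell$ grows, the ratio of PUB to OPT approaches $3/2$. This is the largest possible ratio for three strings and nonnegative weights, since any two of the three pairwise optima can be merged. Adding copies of $s^1$ cannot decrease PUB $-$ OPT, so both linear gaps hold for every $k\ge3$.

### 4.2. Random strings

Fix a distribution on an alphabet of at least two letters, each with positive probability. Call a scoring scheme *regular* if there is a real $\xi$ such that:

- $g(l)\ge\xi l$ for all $l$;
- $\sigma(a,a)>-2\xi$ for all $a$, and the mean of $\sigma$ on two independent letters exceeds $-2\xi$;
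- $\sigma(a,a)+\sigma(a',a')>2\sigma(a,a')$ for all $a\ne a'$.

For every such distribution, the unit scheme is regular with $\xi=0$, and the protein scheme is regular with $\xi=2$. Adding $2\xi$ to $\sigma$ and subtracting $\xi l$ from $g(l)$ leaves PUB $-$ OPT unchanged, so we assume that $\xi=0$.

Define the *cost* of a pairwise alignment as half the sum of $\sigma(a,a)$ over the characters of both strings, minus the score. A *defect* is an unaligned character or an edge between different letters. By regularity, there are constants $0<c_1\le c_2$ such that the cost lies between $c_1$ and $c_2$ times the number of defects. Let $J:=\lceil5c_2/c_1\rceil$.

Fix *checkpoints* $1=p_0<p_1<\dots<p_J=h$. Two words of length $h$ *clash* if every alignment of them that contains all edges $(p_r,p_r)$ can be improved by at least 1 while keeping the edges $(1,1)$ and $(h,h)$. A word does not clash with itself.

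**Lemma 6.** *Fix $\kappa'>0$. Let $h$ be sufficiently large, and let consecutive checkpoints be at least $\kappa'h$ apart. Then every set of words of length $h$ without a clashing pair has probability at most $\exp(-h^{0.1})$.*

*Proof.* Let $D:=\lceil h^{0.6}\rceil$ and $\lambda:=\lceil h^{0.2}\rceil$. Call a word *repetitive* if it has equal substrings of length $\lambda$ at two different positions. Revealing the letters from left to right shows that this has probability at most $h^2\pi^\lambda$, where $\pi<1$ is the largest probability of a letter.

Suppose that a set has probability greater than $\exp(-h^{0.1})$. Its non-repetitive members form a set $A$ of probability at least $\frac12\exp(-h^{0.1})$. The cyclic rotations of these words by $D$ positions to the left form a set of the same probability. By the bounded differences inequality, the Hamming distance to $A$ is within $h^{0.55}$ of its mean, except with probability $2\exp(-2h^{0.1})$. The two sets are therefore at distance at most $2h^{0.55}\le D$. So there are $u,v\in A$ with
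$$v_l=u_{l-D}\quad\text{for all but at most $D$ positions } l>D. \tag{4}$$

We show that $u$ and $v$ clash. The alignment with edges $(1,1)$, $(h,h)$ and $(l,l+D)$ for $2\le l<h-D$ has at most $3D+2\le4D$ defects. Its cost is at most $4c_2D$.

Now take an alignment through all checkpoints. Suppose that it has fewer than $D$ defects strictly between two consecutive checkpoints. Then every edge in this part joins positions that differ by less than $D$. From this part of $v$, remove the characters in defects, the positions $l\le D$, and the exceptions to (4). Also break it wherever $u$ has an unaligned character. At least $\kappa'h-3D-1$ positions remain, in at most $3D+1$ pieces, so one piece has length at least $\lambda$. This piece occurs in $u$ both at offset $D$ and at an offset of absolute value less than $D$. Thus $u$ is repetitive, a contradiction.

Each of the $J$ parts therefore has at least $D$ defects. The cost is at least $c_1JD\ge5c_2D\ge4c_2D+1$. □

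**Theorem 3.** *For every letter distribution as above and every regular scoring scheme, there are $k_0$ and $\varepsilon_0>0$ such that, for each fixed $k\ge k_0$, random strings satisfy* OPT $\le$ PUB $-\,\varepsilon_0m$ *with high probability.*

*Proof.* Let $\mu>0$ be the mean of $\sigma$, and let $\kappa:=\mu/(2\max\sigma)$. Let $L$ be a large constant, chosen below independently of $k$, and let $\varepsilon_0:=\min\{\mu/4,\kappa/(16L)\}$.

With high probability, aligning $s^1$ with any other $s^i$ position by position scores at least $3\mu m/4$. Assume this, and suppose that some alignment scores more than PUB $-\,\varepsilon_0m$. Each pair $s^1,s^i$ then scores at least $\mu m/2$ in it, and so has at least $\kappa m$ edges.

Cut $s^1$ into $N:=\lfloor m/L\rfloor$ *windows* of length $L$, ignoring the remainder. A window is *useful* for $i\ge2$ if it has at least $\kappa L/2$ edges to $s^i$, and their endpoints in $s^i$ span at most $8L/\kappa$ characters. At least $\kappa N/2-1$ windows meet the first condition. The spans are disjoint, so at most $\kappa(N+1)/8$ fail the second. For large $m$, at least $\kappa N/4$ windows are useful for each $i$.

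In each useful window, select $J+1$ of these edges whose endpoints in $s^i$ are at least $\kappa L/(4J)$ apart. The *word* of $i$ in the window is the substring of $s^i$ from the first to the last selected endpoint. Its length lies between $\kappa L/4$ and $8L/\kappa$. Its *type* lists the positions of the selected edges within the window and within the word. The number $Y$ of possible types is polynomial in $L$. Each type defines checkpoints to which Lemma 6 applies with $\kappa'=\kappa^2/(32J)$.

If $i$ and $j$ have the same type in a window, transitivity shows that their words are aligned at all checkpoints. Call the window *bad* if two such words clash. A bad window allows one of the induced pairwise alignments to be improved by at least 1. Improvements from different windows concern disjoint substrings and keep the end edges, so they add up. There are therefore at most $\varepsilon_0m\le\kappa N/8$ bad windows.

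It follows that the strings fit a *description* of the following form.

- For each window and type, it gives a set of words without a clashing pair.
- For each $i\ge2$, it gives at least $\kappa N/8$ windows, each with a type and a starting position in $s^i$. These specify disjoint substrings, in the order of the windows.

The strings *fit* if every specified substring lies in the set of its window and type.

The sets can be chosen in at most $\Gamma^N$ ways, where $\Gamma$ depends on $L$ but not on $k$. For each $i$, there are at most $(Y+1)^N$ choices of windows and types, and at most $(em/N)^N\le(6L)^N$ choices of starting positions. For a fixed description the specified substrings are independent. By Lemma 6, each lies in its set with probability at most $\zeta:=\exp(-(\kappa L/4)^{0.1})$. The probability that the strings fit some description is thus at most
$$\Big(\Gamma\,\big(6L(Y+1)\,\zeta^{\kappa/8}\big)^{k-1}\Big)^N .$$
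Choose $L$ such that $6L(Y+1)\zeta^{\kappa/8}\le1/2$, and then $k_0\ge3$ such that $2^{k_0-1}\ge2\Gamma$. The probability is then at most $2^{-N}$. □

The constants in Theorem 3 are very weak. For the unit scheme and large alphabets, the gap is a growing factor.

**Proposition 3.** *Fix $k\ge3$ and the unit scheme. If $q$ is a sufficiently large constant, uniformly random strings over $q$ letters satisfy* PUB $\ge\frac{k-1}{3\sqrt k}$ OPT *with high probability.*

*Proof.* The expected length of a longest common subsequence of two such strings is $(\gamma_q+o(1))m$, where $\gamma_q\sqrt q\to2$ as $q\to\infty$ [15]. So PUB $\ge0.99\,k(k-1)m/\sqrt q$ with high probability.

By splitting columns, we may assume that each column of an optimal alignment contains copies of one letter only. Three strings have a common subsequence of length $r$ with probability at most $\binom mr^3q^{-2r}$, which is exponentially small for $r=\lceil3mq^{-2/3}\rceil$. So columns with three or more characters contribute $O(k^3mq^{-2/3})$.

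It remains to count traces with $r$ edges and no column of more than two characters. There are at most $\binom{km}{2r}$ choices of endpoints. We encode their pairing with a stack of strings, removing edges as we go. The *head* of a string is its first remaining endpoint. The head of each string below the top has its partner in the next string up. Initially, and whenever the stack consists of one exhausted string, restart it with the first string that has a head.

Let $j$ be the string containing the partner of the top head. If $j$ is not on the stack, push it. Otherwise, the columns of the heads are nonincreasing around a cycle of strings, and so they coincide. A column has at most two characters, so $j$ is directly below the top and the two heads are partners. Remove their edge and pop the top string. There are $r$ pushes and $r$ pops, which gives at most $(4k)^r$ codes.

The expected number of such traces in which all edges join equal letters is at most
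$$\binom{km}{2r}\Big(\frac{4k}q\Big)^r\le\Big(\frac{e^2k^3m^2}{r^2q}\Big)^r .$$
This is exponentially small for $r=\lceil2.8\,k^{3/2}m/\sqrt q\,\rceil$. For large $q$, we conclude that OPT $\le2.9\,k^{3/2}m/\sqrt q$ with high probability. □

### 4.3. Consequences

**Corollary 1.** *Consider one of the following families, with $k$ fixed:*

1. *the periodic strings of Section 4.1 with $k\ge3$, for the unit scheme (with $r=1$ and $\ell\ge3$) or the protein scheme (with the parameters of Proposition 2);*
2. *random strings with a regular scheme and $k\ge k_0$;*
3. *uniformly random strings over a sufficiently large alphabet, with the unit scheme and $k\ge11$.*

*There is $c>0$ such that, for all large $n$ and with high probability in the random cases,*
$$\log\operatorname{size}_R(\mathrm{OPT})=\Theta\Big(\frac nR\log R\Big)\qquad\text{for all }2\le R\le cn .$$
*In particular, the exact algorithm of [1] needs $2^{\Omega(n)}$ nodes, and trees of polynomial size exist if and only if $R=\Omega(n)$.*

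*Proof.* In each case OPT $\le$ PUB $-\,\varepsilon n$ for some fixed $\varepsilon>0$, so Theorems 1 and 2 give the estimate. For the algorithm of [1], take $R=k$ and use Remark 1. Finally, $\operatorname{size}_R$ is nonincreasing in $R$, and for $2\le R\le n$ we have $(n/R)\log R=O(\log n)$ exactly when $R=\Omega(n)$. □

## 5. Conclusions and further work

For a fixed number of strings and branching on variables, we have determined the worst-case size of branch-and-cut trees for the gapped trace formulation, up to a constant factor in the exponent. The result holds for every bound on the load from 2 to a constant fraction of $n$. On the instances of Corollary 1, no further class of facets with bounded load can avoid exponential trees. Cuts obtained by solving short segments exactly, as in Theorem 2, already attain the best possible exponent up to a constant factor.

Our bounds are asymptotic, and their constants are too weak to predict running times on the benchmark of [1]. They do not cover branching on general disjunctions, arbitrary extended formulations, or the heuristic deletion of variables in [1].

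Two questions remain open. The first is whether Theorem 3 holds with $k_0=3$ for every regular scheme; Theorem 1 would then give exponential trees for three random strings. The second is how the trade-off changes when one may branch on sums of variables.

## Appendix: Table of notation

| Symbol | Meaning |
|---|---|
| $k$, $m$, $n$ | number of strings, common length, total length |
| $\mathcal P$, $\mathcal Q$ | gapped trace polytope, pairwise relaxation |
| $F(\nu)$, $\mathcal Q_R(\nu)$ | traces and relaxation at node $\nu$ |
| $\operatorname{size}_R(U)$ | fewest leaves that prove $U$ with cuts of load at most $R$ |
| $B$, $M$, $T$ | block length, blocks of a string per zone, number of zones |
| $W$, $K$ | range of the shifts, number of consistent families |
| $F(S)$, $z(S)$ | traces and fractional point of state $S$ |
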